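# Batch Normalization Is Full Normalization on Reweighted Data: A Sharp Batch-Size Threshold of Width × Depth²

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) is meant to approximate Full Normalization (FN), which uses the statistics of the whole dataset. Perturbation bounds between the two depend on the weights and can be exponential in the depth. We give a guarantee that holds for all weights and all datasets. Consider a ReLU network of width $W$ and depth $L$, and a random batch of size $b$. With high probability, the statistics, the loss and any prescribed directional derivative computed by BN are exactly those of FN on a reweighted dataset, at total variation distance $\tilde O(\sqrt{WL^2/b})$ from the original. Hence, for $b\gg WL^2$, freezing the statistics of one batch gives a single-sample network that nearly attains the training loss. Up to logarithms, both the rate and the threshold are optimal. Just below the threshold there are datasets on which BN with independently sampled batches has minimum error near zero, while every single-sample network of the same size is near chance.

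## 1 Introduction

Batch Normalization (BN) [12] makes the prediction for one sample depend on the rest of its batch, and so changes the objective being minimized. Lian and Liu [13] wrote this objective down. They showed that when the batch is the whole dataset, a case they call Full Normalization (FN), its optimal value equals that of the unnormalized network. They expect BN to behave like FN when batches are random and large, but do not say how large. Three facts make this hard to quantify.

**Sampling errors can grow exponentially with depth.** Deep normalized networks amplify small perturbations at an exponential rate [14, 16, 21]. An argument that propagates the error of each batch mean through the later layers therefore needs an exponentially large batch.

**At fixed weights, no batch size makes the two objectives uniformly close.** Let $x=\pm1$ with probability $(1-\eta)/2$ each and $x=2/\eta$ otherwise, with label $\operatorname{sign}x$. Predict $\operatorname{sign}(x-\mu)$. If $\mu$ is the batch mean, the error is at most $b\eta+2^{1-b}$. If $\mu$ is the dataset mean, which is also the long-run average of the batch means, the error is $(1-\eta)/2$.

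**Every layer reuses the same batch.** The function averaged in one layer depends on the averages taken in earlier layers. Concentration bounds for a fixed function do not apply.

These facts leave three questions:

1. In what sense does BN compute FN, whatever the weights are?
2. When does a small BN training loss imply that a good single-sample network exists?
3. How large must the batch be?

We answer them for ReLU networks of width $W$ and depth $L$. Logarithmic factors are omitted here.

1. BN on a random batch is exactly FN on a dataset in which a fraction $\sqrt{WL^2/b}$ of the mass has been moved (Theorem 1). This needs no bound on the weights, inputs or moments.
2. The network with one batch's statistics frozen has expected loss within $\sqrt{WL^2/b}$ of the BN objective (Corollary 2). This rate is optimal (Theorem 5).
3. For $WL\ll b\ll WL^2$, the optimal BN error can be near $0$ while the optimal FN error is near $1/2$ (Theorem 6). Every near-minimizer of the BN objective then fails at inference on its own training set, whichever statistics it stores.

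The lower bounds come from showing that ordinary BN layers give the samples of a batch a shared memory of about $WL^2$ cells.

## 2 Related work

The *dependence of the objective on the batch* was noted by Goyal et al. [10] and formalized in [13]. Ioffe [11] and Wu and Johnson [20] observed that networks exploit dependent batches, and Wu, Yun and Sra [19] analyzed how shuffling distorts the optimum of linear BN networks. Our failures occur with independent samples. We know of no earlier comparison of deep BN and FN networks that is uniform over weights and data.

Algorithms for *multilevel compositional optimization* [3, 13, 22] track the statistics over many batches. Their constants involve products of layerwise Lipschitz constants, and they do not describe what BN itself computes.

In *adaptive data analysis*, $k$ adaptively chosen empirical means can overfit by $\sqrt{k/b}$ [6, 8]. Theorem 5 uses the same kind of majority vote. A BN network has only $2WL$ statistics, yet it can overfit as if it had about $WL^2$, and Theorem 1 shows that this is the limit.

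Our *tools* have several sources. Layerwise counting of sign patterns and bit extraction come from the VC theory of neural networks [4, 5]. Lemma 7 is close to the mean-crossing argument of robust statistics [23]. Redundant digits are a classical way to tolerate inexact comparisons [2, 7]. The exact representation of BN, the shared memory and the resulting threshold are the new parts.

## 3 Review of the BN and FN objectives

A dataset is a finitely supported distribution $P$ of pairs $(x,y)$. With $h^0=x$, the network is

$$
z^l=A_lh^{l-1}\in\mathbb R^W,\qquad
h^l=\operatorname{ReLU}\Big(\gamma_l\frac{z^l-\mu_l}{\sqrt{\nu_l+\epsilon}}+\beta_l\Big),\qquad l=1,\dots,L. \tag{1}
$$

Operations are coordinatewise and $\epsilon>0$ is fixed. The output $f$ is a real affine function of $h^L$. Write $\theta$ for the trainable weights and $s=(\mu_l,\nu_l)_l$ for the statistics. For a distribution $Q$, let

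$$R(\theta,s;Q)=\mathbb E_Q\,\ell(f(x;\theta,s),y).$$

Define $s(Q)$ layer by layer, taking $\mu_l$ and $\nu_l$ to be the mean and variance of $z^l$ under $Q$.

Unless stated otherwise, a batch $B$ consists of $b$ independent draws from $P$. Its empirical distribution is $P_B$, and $s_B=s(P_B)$. The two objectives are

$$\mathrm{FN}(\theta;Q)=R(\theta,s(Q);Q),\qquad \mathrm{BN}_b(\theta)=\mathbb E_B\,\mathrm{FN}(\theta;P_B).$$

Fixed statistics can be absorbed into the weights [13]. Thus

$$\mathrm{OPT}:=\inf_{\theta,s}R(\theta,s;P)=\inf_\theta\mathrm{FN}(\theta;P)$$

is also the optimal value of the unnormalized network with biases.

**Assumption 1.** For each $y$, the loss $\ell(\cdot,y)$ is piecewise polynomial, with at most three intervals and degree at most two.

This covers the squared, hinge and zero-one losses. For the last, the prediction is $+1$ if $f>0$ and $-1$ otherwise. By $\nabla$ we mean the result of backpropagation: the derivative in $\theta$, through the statistics, with the ReLU gates and loss pieces held fixed. Throughout, $\Lambda=\log(3bWL)$, and $c,C>0$ are absolute constants unless stated otherwise.

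## 4 BN computes FN on reweighted data

The example in Section 1 rules out a uniform bound on $|\mathrm{BN}_b(\theta)-\mathrm{FN}(\theta;P)|$. As in backward error analysis, we ask instead how much the data must change to make the batch computation exact.

**Theorem 1 (Exact representation).** Fix any dataset, any weights $\theta$, and any linear map $\Pi$ from parameter space to $\mathbb R^m$, $m\ge0$. Under Assumption 1, with probability at least $1-\delta$ over $B$, there is a distribution $Q$ on the support of $P$ such that

$$s(Q)=s_B,\qquad \mathrm{FN}(\theta;Q)=\mathrm{FN}(\theta;P_B),\qquad \Pi\nabla\mathrm{FN}(\theta;Q)=\Pi\nabla\mathrm{FN}(\theta;P_B),$$

and

$$\mathrm{TV}(Q,P)\le C\sqrt{\frac{(WL^2+m)\Lambda+\log(1/\delta)}{b}}.$$

The batch itself is at distance nearly $1$ from a large uniform dataset, so $Q$ is very different from $P_B$. When $\Pi$ is the identity, the theorem represents an entire BN gradient step as an FN step.

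**The training loss is attained by freezing one batch.** Draw one batch after training and use $s_B$ for every prediction. This costs no more than standard inference. Unlike long-run averaging, it has a guarantee for all weights.

**Corollary 2.** Let $\ell$ satisfy Assumption 1 and take values in $[0,1]$.

(a) Let the batches have any law with Kullback–Leibler divergence $\tau$ from $P^b$, and define $\mathrm{BN}_b$ with that law. For every $\theta$,

$$\big|\mathbb E_BR(\theta,s_B;P)-\mathrm{BN}_b(\theta)\big|\le C\sqrt{\frac{WL^2\Lambda+\tau}{b}}.$$

(b) For independent samples and the zero-one loss, every $\theta$ satisfies

$$\mathrm{OPT}\le\mathbb E_BR(\theta,s_B;P)\le 2\,\mathrm{BN}_b(\theta)+C\frac{WL^2\Lambda}{b}.$$

The term $\tau$ measures the effect of batch construction. With two equally likely classes, exactly balanced batches have $\tau=O(\log b)$, so the bound keeps its order. Single-class batches, which fail in the experiments of [13], have $\tau=(b-1)\log2$, and the bound becomes vacuous.

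**Stationary points of BN are nearly stationary for a mixture of nearby FN problems.**

**Corollary 3.** Under Assumption 1, fix $\theta$ and $\delta\le1/2$. Let $G=\max_B\|\nabla\mathrm{FN}(\theta;P_B)\|$ and $\alpha=C\sqrt{(WL^2\Lambda+\log(1/\delta))/b}$. Then

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla\mathrm{FN}(\theta;Q):\mathrm{TV}(Q,P)\le\alpha\}\Big)\le2\|\nabla\mathrm{BN}_b(\theta)\|+2\delta G,$$

where $Q$ ranges over distributions on the support of $P$.

Taking $\delta\ll1/G$ shows that the required batch size depends only logarithmically on the size of the gradients.

**Remark 1.** The factor $L^2$ concerns exact arithmetic. If every statistic is rounded to a fixed $p$-bit format, a union bound over the $2^{2WLp}$ frozen networks gives Corollary 2(a) with $WLp$ in place of $WL^2\Lambda$. If the loss is evaluated on samples independent of those supplying the statistics, in the spirit of virtual batch normalization [15], the gap is zero.

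## 5 Overfitting below the threshold via a shared memory

### 5.1 Formulation

A *centered network* has units $\operatorname{ReLU}(z-\bar z+\beta)$, where a bar denotes the batch mean. It is a limit of networks (1). To see this, multiply $A_l$ by $\eta$ and set $\gamma_l=\sqrt\epsilon/\eta$. A unit then computes

$$\operatorname{ReLU}\Big(\frac{z-\bar z}{\sqrt{1+\eta^2\operatorname{var}_B(z)/\epsilon}}+\beta\Big).$$

As $\eta\to0$, the output converges to that of the centered network for every batch $B$ and every data point evaluated with $s_B$. There are finitely many such pairs. Hence one $\eta>0$ preserves all predictions at which the centered output is $\pm1$, and it suffices to construct centered networks.

Call the zero input *blank* and all other inputs *active*. One input coordinate, $\chi$, equals $1$ on every active input. A batch is *sparse* if at most $b/6$ of its samples are active.

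### 5.2 Theoretical analysis

**Lemma 4 (Shared memory).** Let $n\le W$ and $T,D\le L$ be powers of two. Suppose each active point holds, encoded in bits, one of $nTD$ addresses and a value $v\in\{-1,0,1\}$. There is a block of centered layers, of width $O(n+\Lambda)$ and depth $O(T+D\Lambda)$, that on every sparse batch gives each active point

$$\operatorname{sign}\Big(\sum_{\text{active } i\in B\text{ with the same address}}v_i\Big).$$

This also holds for points outside the batch that are evaluated with its statistics.

We call one use of this block an *exchange*. One exchange shows that Theorem 1, for $m=0$, and Corollary 2(a) are tight up to logarithms.

**Theorem 5 (Optimal rate).** If $W,L\ge C\Lambda$ and $b\ge C$, there are a dataset and weights $\theta$ for which the zero-one loss satisfies

$$\mathbb E_BR(\theta,s_B;P)-\mathrm{BN}_b(\theta)\ge c\min\Big\{1,\sqrt{\frac{WL^2}{b\Lambda}}\Big\}.$$

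Theorem 5 concerns particular weights. The next result separates the optimal values themselves.

**Theorem 6 (Unavoidable overfitting).** For every $\delta\in(0,1/2)$ there are $c_\delta,C_\delta>0$ with the following property. Suppose $W\ge C_\delta\Lambda$, $L\ge C_\delta\Lambda^4$ and $b\ge C_\delta WL\Lambda$. Put

$$\pi=\min\Big\{1,\frac{c_\delta WL^2}{b\Lambda^3}\Big\}.$$

Then there is a binary classification dataset on which the zero-one loss satisfies

$$\inf_\theta\mathrm{BN}_b(\theta)\le\delta\pi,\qquad \mathrm{OPT}\ge\Big(\frac12-\delta\Big)\pi.$$

For $b\le c_\delta WL^2/\Lambda^3$ we have $\pi=1$, which gives the separation announced in Section 1. Taking $\delta=1/10$ and using Corollary 2(b), we obtain throughout the range of Theorem 6

$$\sup_P\Big(\mathrm{OPT}-2\inf_\theta\mathrm{BN}_b(\theta)\Big)=\tilde\Theta\Big(\min\Big\{1,\frac{WL^2}{b}\Big\}\Big).$$

In the construction, the labels are entries of a table too large for the weights to store. Each input carries one page of the table and asks for an entry on an independently chosen page. During training, a sample sends its question through the batch statistics to the samples holding that page and receives their reply. At inference those samples are absent.

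## 6 Conclusion

For all weights and datasets, BN with a random batch of size well above $WL^2$ is FN on slightly reweighted data, and its training loss can be nearly attained by a single-sample network. The threshold is sharp up to logarithms, even for optimal values. Independent sampling alone therefore does not make the BN objective a reliable measure of inference performance.

The lower bounds use designed datasets and high-precision arithmetic, and we do not claim that SGD finds the constructed weights. Whether the optimal values can be separated in the same way for $b\ll WL$ remains open.

# Supplementary Materials

## A Proofs

**Lemma 7.** Let $P,P'$ be distributions on a finite set, and let $\phi$ map that set to a Euclidean space. Suppose $|P(H)-P'(H)|\le\alpha\le1$ for every set $H=\{\langle u,\phi\rangle>t\}$. Then some distribution $Q$ on the same finite set satisfies $\mathrm{TV}(Q,P)\le\alpha$ and $\mathbb E_Q\phi=\mathbb E_{P'}\phi$.

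**Proof of Lemma 7.** The set $\{\mathbb E_Q\phi:\mathrm{TV}(Q,P)\le\alpha\}$ is compact and convex. If it omits $\mathbb E_{P'}\phi$, some $g=\langle u,\phi\rangle$ has $\mathbb E_{P'}g>\mathbb E_Qg$ for all such $Q$.

Construct $Q$ by removing from $P$ the mass $\alpha$ on which $g$ is lowest and placing it at a maximizer of $g$. For every $t<\max g$,

$$Q(g>t)=\min\{1,P(g>t)+\alpha\}\ge P'(g>t).$$

Hence $\mathbb E_Qg\ge\mathbb E_{P'}g$, a contradiction. ∎

**Proof of Theorem 1.**

*Step 1: express the computation through moments.* Replace each variance by $\rho=(\nu+\epsilon)^{-1/2}$, and collect all pairs $(\mu,\rho)$ in $\xi\in\mathbb R^{2WL}$. Let $\Psi(x;\theta,\xi)\in\mathbb R^{2WL}$ contain, for each unit, the two numbers

$$z-\mu,\qquad \rho^2\big((z-\mu)^2+\epsilon\big)-1.$$

By induction over layers, $s(Q)$ corresponds to the unique solution of $\mathbb E_Q\Psi=0$ with all $\rho>0$. At this solution, $\mathbb E_Q\partial_\xi\Psi$ is triangular with diagonal entries $-1$ and $2/\rho$, so it is invertible.

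Put $\mathcal L=\ell+\langle\lambda,\Psi\rangle$. Implicit differentiation with the gates held fixed gives $\nabla\mathrm{FN}(\theta;Q)=\mathbb E_Q\partial_\theta\mathcal L$, where $\lambda$ is the unique solution of $\mathbb E_Q\partial_\xi\mathcal L=0$. Define

$$\phi_{\xi,\lambda}(x,y)=\big(\Psi,\ \ell,\ \partial_\xi\mathcal L,\ \Pi\partial_\theta\mathcal L\big).$$

Take $(\xi,\lambda)$ to be the solution for $P_B$, and suppose $\mathbb E_Q\phi_{\xi,\lambda}=\mathbb E_{P_B}\phi_{\xi,\lambda}$. By the first and third components, $(\xi,\lambda)$ is also the solution for $Q$. The other two components then give the same loss and projected gradient.

Let $\mathcal H$ be the family of sets $\{\langle u,\phi_{\xi,\lambda}\rangle>t\}$ as $\xi,\lambda,u,t$ vary, and let

$$\Delta(B)=\sup_{H\in\mathcal H}|P_B(H)-P(H)|.$$

Lemma 7 supplies the required $Q$ with $\mathrm{TV}(Q,P)\le\Delta(B)$.

*Step 2: count the sets.* By [9, 18], $k$ polynomials of degree at most $d$ in $p$ variables have at most $(8edk)^p$ sign patterns in $\{-,0,+\}^k$.

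Fix $2b$ data points, and recall that $\theta$ is fixed. Given the gates in layers below $l$, the $2bW$ ReLU arguments in layer $l$ are polynomials in $\xi$ of degree at most $L+1$. Each layer therefore multiplies the number of gate patterns by at most $\exp(CWL\Lambda)$. Determining the loss pieces costs one more such factor.

Given all gates and pieces, each of the $2b$ expressions $\langle u,\phi_{\xi,\lambda}\rangle-t$ is a polynomial of degree at most $2L+4$ in $8WL+m+2$ variables. The number $\Gamma$ of subsets that $\mathcal H$ can cut from $2b$ points thus satisfies

$$\log\Gamma\le C(WL^2+m)\Lambda.$$

The Vapnik–Chervonenkis inequality [17] states that

$$\Pr(\Delta(B)>t)\le4\Gamma e^{-bt^2/8}, \tag{2}$$

which proves the theorem. ∎

**Proof of Corollary 2.** Take $m=0$. For every batch, the distribution $Q$ constructed above gives

$$|\mathrm{FN}(\theta;P_B)-R(\theta,s_B;P)|=|R(\theta,s_B;Q)-R(\theta,s_B;P)|\le\Delta(B).$$

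Integrating (2) yields $\mathbb E_{P^b}\exp(b\Delta^2/16)\le4\sqrt\Gamma$. By the variational formula for relative entropy, a batch law with divergence $\tau$ satisfies

$$\frac b{16}\,\mathbb E\Delta^2\le\tau+\log(4\sqrt\Gamma).$$

This proves (a).

For (b), the error set of every frozen network with weights $\theta$ belongs to $\mathcal H$. The relative deviation inequality [1] states that, except with probability $4\Gamma e^{-bt^2/4}$, all $H\in\mathcal H$ satisfy $P(H)-P_B(H)\le t\sqrt{P(H)}$. This implies $P(H)\le2P_B(H)+t^2$. Apply it to the error set for $s_B$ and integrate the tail. ∎

**Proof of Corollary 3.** Let $d$ be the distance in the statement, and assume $d>0$. There is a unit vector $u$ whose inner product with every point of the convex hull is at least $d$. Apply Theorem 1 with $\Pi=u^\top$. With probability at least $1-\delta$, we have $\langle u,\nabla\mathrm{FN}(\theta;P_B)\rangle\ge d$. Taking expectations gives $\|\nabla\mathrm{BN}_b(\theta)\|\ge(1-\delta)d-\delta G$. ∎

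**Operations in centered networks.** Fix $b$ and a finite set of inputs, and consider only sparse batches.

A *signal* is a real function of a batch and a point, inside or outside that batch, which vanishes when the point is blank. A *bit* is a $\{0,1\}$-valued signal. A signal is *available* at a layer if a fixed linear combination of that layer's outputs equals it, up to an additive term depending only on the batch. The next centering removes that term. Input coordinates and linear combinations of available signals are available. Sparsity gives

$$|\bar z|\le\tfrac16\max_{i\in B}|z_i|. \tag{3}$$

All quantities take finitely many values, so we may choose sufficiently large or small constants layer by layer. Each operation below uses one layer and at most two units.

- *Copy.* With a large bias, a unit outputs $z-\bar z+\beta$, so $z$ remains available.
- *Compare.* For small $\eta>0$,
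$$\mathbf 1\{z-\bar z>t\}=\frac{\operatorname{ReLU}(z-\bar z-t)-\operatorname{ReLU}(z-\bar z-t-\eta)}{\eta}.$$
- *Logic.* By (3), comparing the sum of two bits with $t=3/2$ gives their AND exactly. Negation on active points is $\chi-g$. We can therefore run Boolean circuits on active points, with all bits zero on blanks.
- *Gate.* For a bit $g$ and a signal $z$, define $[g,z]=g(z-\bar z)$. Since $\bar g\le1/6$, for large $M$,
$$[g,z]=\operatorname{ReLU}\big(M(g-\bar g-\tfrac12)+z-\bar z\big)-\operatorname{ReLU}\big(M(g-\bar g-\tfrac12)\big).$$

We also need indicators of the values of a binary index with $O(\Lambda)$ bits. A tree of ANDs produces all $n$ indicators together, in width $O(n+\Lambda)$ and depth $O(\Lambda)$. Alternatively, they can be produced in sequence, in width $O(\Lambda)$. Each is a chain of $O(\Lambda)$ ANDs, and overlapping the chains delivers one indicator per layer after an initial delay of $O(\Lambda)$.

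**Lemma 8.** Let $q\ge4$, and let $a=\sum_{j=0}^{D-1}a_j2^{qj}$ be an available signal with integers $|a_j|\le2^{q-4}$. Using $O(qD)$ layers of constant width, one can make the bits $\mathbf 1\{a_j>0\}$ and $\mathbf 1\{a_j<0\}$ available for $j=D-1,\dots,0$ in turn.

**Proof of Lemma 8.** Keep a remainder $z$, initially $a$. For $r=qD-1,\dots,0$, compute

$$d_r=\mathbf 1\{z-\bar z>2^{r-1}\}-\mathbf 1\{z-\bar z<-2^{r-1}\},\qquad z\leftarrow z-d_r2^r.$$

We claim that $|z|\le\frac32 2^r$ before step $r$ and $|z|\le\frac34 2^r$ after it. The first bound holds initially, and by (3) it implies $|\bar z|\le2^r/4$. There are three cases.

- If $d_r=0$, then $|z|\le\frac34 2^r$. This case includes blank points, so the remainder stays a signal.
- If $d_r=1$, then $z>2^r/4$, and so $|z-2^r|\le\frac34 2^r$.
- The case $d_r=-1$ is symmetric.

This proves the claim by induction.

Put $U_j=\sum_{i<j}a_i2^{qi}$, so that $|U_j|\le2^{qj}/15$. After step $qj$, the remainder is congruent to $U_j$ modulo $2^{qj}$ and differs from it by less than $2^{qj}$. It therefore equals $U_j$.

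Steps $q(j+1)-1,\dots,qj$ thus turn $U_{j+1}=a_j2^{qj}+U_j$ into $U_j$. If all their digits vanish, then $a_j=0$. If the first nonzero digit is $+1$, then $U_{j+1}>2^{qj}/4>|U_j|$, so $a_j>0$. If it is $-1$, then $a_j<0$ by symmetry. A constant number of bits records this first nonzero digit. ∎

**Proof of Lemma 4.** Write an address as $(t,k,j)$ with $0\le t<T$, $0\le k<n$ and $0\le j<D$. Let $S_{tkj}$ be the sum of the batch's values at that address, and set $q=\lceil2\log_2b\rceil+4$.

*Prepare.* Go through the values of $j$ in sequence, forming the bits that indicate "my last index is $j$ and $v=\pm1$". Accumulating them with weights $\pm2^{qj}$ gives the signal $z=v2^{qj}$. Since $[g,\chi]=(1-\bar\chi)g$ for any bit $g$, the same pass also gives $z'=(1-\bar\chi)z$. Now form

$$\zeta=z'+z-[\chi,z]=z'+\bar z\chi.$$

Its batch mean is $(1-\bar\chi)\bar z+\bar\chi\bar z=\bar z$. Consequently, for every bit $g$,

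$$[g,\zeta]=gz'. \tag{4}$$

So $z'$ can be routed to any unit without contamination by a batch mean. This phase has depth $O(D+\Lambda)$.

*Write and read.* Go through $t$ in sequence, treating all $k$ in parallel. Let $g$ indicate that the first two address indices are $(t,k)$. Compute $u=gz'$ by (4), and then

$$u-[g,u]=g\bar u.$$

Add $b^2g\bar u$ to one accumulator. Each $t$ takes $O(1)$ layers of width $O(n+\Lambda)$. At the end, a point whose address starts with $(t,k)$ holds

$$\sum_{j=0}^{D-1}b(1-\bar\chi)S_{tkj}\,2^{qj}.$$

*Decode.* The coefficients are integers of absolute value at most $b^2\le2^{q-4}$, and $b(1-\bar\chi)>0$. Lemma 8 gives their signs in depth $O(D\Lambda)$. Each point keeps the sign for its own $j$.

No step requires the evaluated point to belong to the batch. ∎

**Making batches sparse.** In the next two proofs, every nonblank sample belongs to one of eight equally likely groups. Its input occupies that group's block of coordinates and is zero elsewhere. We run eight disjoint copies of a centered network, one per block, so each copy sees the other groups as blanks. By Hoeffding's inequality, the batch is sparse for all copies except with probability

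$$p_{\rm bad}\le8e^{-b/288}.$$

Each copy ends with a bit, which it outputs exactly by taking the AND of that bit with itself. Repeating this operation fills any unused layers. The output $f$ is twice the sum of the eight bits, minus one.

**Proof of Theorem 5.** Choose $n\asymp W$, $T\asymp L$ and $D\asymp L/\Lambda$ so that eight copies of an exchange fit in the network. Each has $M\ge cWL^2/\Lambda$ addresses.

A sample consists of an independent uniform group, address and value $v\in\{\pm1\}$, and its label is $v$. The network predicts $+1$ exactly when the sum at its group and address is positive.

With the statistics of a sparse batch frozen, the prediction depends only on the group and address. Its error on $P$ is therefore $1/2$.

For a member of the batch, the sum is $v+S$. Here $S$ is a sum of $J$ independent signs and $\mathbb EJ\le b/(8M)$. The rule is correct with probability

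$$\tfrac12\Pr(S\ge0)+\tfrac12\Pr(S\le1)=\tfrac12+\tfrac12\Pr(S\in\{0,1\}).$$

Given $J$, the last probability is $2^{-J}\binom{J}{\lfloor J/2\rfloor}\ge1/(2\sqrt{J+1})$. Jensen's inequality now gives

$$\mathbb E_BR(\theta,s_B;P)-\mathrm{BN}_b(\theta)\ge\frac1{4\sqrt{1+b/(8M)}}-2p_{\rm bad}.$$

The first term is at least $c/\sqrt b$, so it is at least twice the second for $b\ge C$. ∎

**Proof of Theorem 6.** Constants in this proof may depend on $\delta$.

*Parameters.* Choose $\omega$ with $e^{-\omega/4}\le\delta/4$, and an integer $K\ge\max\{2,8\omega/\delta\}$. Choose powers of two

$$n\asymp W,\qquad T\asymp L/\Lambda,\qquad D\asymp L/\Lambda^2,\qquad D'\asymp L,$$

with constants small enough for the network below to fit. Let $N=\lfloor\pi b/(8\omega)\rfloor$. A small $c_\delta\le1$ ensures $N\le nTD$, so page numbers $1,\dots,N$ can serve as addresses. The hypotheses give

$$\pi b\ge c_\delta C_\delta WL\Lambda. \tag{5}$$

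In particular, for large $C_\delta$ we have $N\ge1$ and $\omega\le\pi b/(8N)\le2\omega$.

*The dataset.* Let $Y(p,k,j)\in\{\pm1\}$ be a table with $N$ pages, each having $nD'$ positions $(k,j)$. We choose the table at the end.

With probability $1-\pi$, a sample is blank and has label $-1$. Otherwise, draw independently and uniformly a group, a turn in $\{1,\dots,K\}$, a held page $p$, and a question $(p',k',j')$. The input contains $\chi=1$, the binary codes of the turn, held page and question, and the $n$ integers

$$\sum_{j=0}^{D'-1}Y(p,k,j)16^j,\qquad 0\le k<n.$$

The label is $Y(p',k',j')$.

*A network with small BN loss.* The network runs $K$ rounds. In each round, the active samples whose turn it is are *askers* and use address $p'$. The other active samples use address $p$. A round has three steps.

1. For each bit of the position $(k',j')$, run one exchange. Askers write that bit as $\pm1$. The others write $0$ and record whether the sum they receive is positive.
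2. Every other active sample looks up the recorded position on its own page. It applies Lemma 8 with $q=4$ to copies of all $n$ integers in parallel, and selects the required sign by Boolean operations.
3. Run one more exchange. These samples write the entry they found. Askers write $0$ and store whether the sum is positive as their output bit.

The width is $O(n+\Lambda)$ and the depth is $O\big(K(\Lambda(T+D\Lambda)+D')\big)$, which fit by the choice of parameters.

Fix an active sample, and suppose the batch is sparse for all copies. Its prediction is correct if both of the following hold within its group:

- No other sample asks for the same page in the same round. This fails with probability at most $\pi b/(8NK)\le2\omega/K\le\delta/4$.
- Some sample with a different turn holds that page. This fails with probability at most
$$\exp\Big(-\frac{(b-1)\pi(1-1/K)}{8N}\Big)\le e^{-\omega/4}\le\delta/4.$$

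Indeed, all such holders then receive the correct position, and they all reply with the correct entry. Blank samples receive the correct prediction $-1$. Hence

$$\mathrm{BN}_b(\theta)\le\delta\pi/2+p_{\rm bad}\le\delta\pi,$$

since $\pi\ge1/b$ and $b$ is large. This holds for every table.

*A table on which all single-sample networks fail.* Fix any weights and statistics. Condition on a sample being nonblank, and on its group, turn and held page. These parts of the input, including the contents of the page, can be absorbed into the first-layer biases. What remains is an unnormalized ReLU network of width $W$ and depth $L$, evaluated on the binary code of a uniform question. The class of these functions does not depend on the table.

ReLU networks with $m'$ parameters and $L'$ layers have VC dimension $O(m'L'\log m')$ [4]. The question has $O(\Lambda)=O(W)$ bits, so our class has VC dimension at most $V=CW^2L^2\Lambda$.

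The table has $E=NnD'\asymp\pi bWL$ entries. By (5), increasing $C_\delta$ makes $E/V$ as large as we wish. Choose the entries independently and uniformly. By Sauer's lemma and Hoeffding's inequality, the probability that some function in the class agrees with more than a fraction $1/2+\delta$ of them is at most

$$(eE/V)^V e^{-2\delta^2E}<1.$$

Fix a table for which this does not happen. For all weights and statistics, the conditional error is then at least $1/2-\delta$ for every group, turn and held page. Averaging gives $\mathrm{OPT}\ge(1/2-\delta)\pi$. ∎
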